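# An $\Omega(T^{-\log_2(1+\sqrt2)-\varepsilon})$ lower bound for heavy ball in dimension independent of $T$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p=\log_2(1+\sqrt2)\approx1.2716$ and $0<\varepsilon\le1/5$. We show that every predetermined heavy-ball schedule with nonnegative steps and momenta in $[0,1]$, started from rest within distance $R$ of a minimizer, has last-iterate error $\Omega_\varepsilon(LR^2/T^{p+\varepsilon})$ on some convex $L$-smooth function of $O(\varepsilon^{-3})$ variables. The preceding bound had exponent $3/2$ and used up to $T+1$ variables. Silver stepsizes show that $p$ cannot be lowered. Two constructions keep the dimension bounded. A fixed number of perturbed oscillators limits the total stepsize on intervals where momentum persists. A self-similar family of rays then realizes arbitrarily many checkpoints in the same coordinates.

## 1 Main result

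**Theorem 1.** *Let $p=\log_2(1+\sqrt2)$. There is an absolute constant $C_*$, and for each $\varepsilon\in(0,1/5]$ a constant $c_\varepsilon>0$, with the following property. Given an integer $T\ge1$, numbers $L,R>0$, and a predetermined schedule $\eta_t\ge0$, $\beta_t\in[0,1]$, $0\le t<T$, there exist $d\le C_*\varepsilon^{-3}$, a convex $L$-smooth $f:\mathbb R^d\to\mathbb R$ with a minimizer $x_\star$, and $x_0$ with $\|x_0-x_\star\|\le R$, such that the iteration*

$$x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1})$$

*satisfies*

$$f(x_T)-f(x_\star)\ge\frac{c_\varepsilon LR^2}{T^{p+\varepsilon}}.\tag{1}$$

The closest earlier result is the bound $\Omega(T^{-3/2})$ of [1], which sharpened Ma and Zhang [2]. Both use dimension up to $T+1$. Already at $\varepsilon=1/5$, Theorem 1 gives $\Omega(T^{-1.472})$ in an absolute constant dimension. The silver schedule [3] attains $O(T^{-p})$ with zero momentum. Hence the optimal rate of this schedule class is $T^{-p+o(1)}$ whenever the permitted dimension tends to infinity with $T$, however slowly.

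For gradient descent, the work of Ma and Chen [4] and Jung, Cho and Yun [5] led to the lower bound $T^{-p-o(1)}$ of Ye and Liu [6], and then to $\Omega(T^{-p})$ for real stepsizes by Jeong and Hong [7]. These results exclude momentum and let the dimension grow with $T$. To our knowledge, the dimension bound in Theorem 1 is new even when $\beta_t=0$.

The objective is chosen after the schedule. Thus (1) does not cover adaptive rules or the expected error of randomized schedules, for which $O(T^{-3/2})$ is attainable with momenta that may exceed one [8]. We do not claim the endpoint $\varepsilon=0$, or a single dimension that works for all $\varepsilon$.

Fix $\varepsilon$ and let $T$ be sufficiently large in terms of $\varepsilon$. Until the final step of the proof we assume, for contradiction, that

$$f(x_T)-f(x_\star)\le T^{-p-\varepsilon}\tag{2}$$

whenever $f$ is convex and $4$-smooth, $d\le C_*\varepsilon^{-3}$, and $\|x_0-x_\star\|\le1$. We write $X\lesssim Y$ for $X\le(\log T)^CY$, with $C$ depending only on $\varepsilon$.

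Section 2 shows how to chain a bounded number of amplifiers. Section 3 limits the effect of momentum. Section 4 finds a window whose checkpoints have a superpolynomial total gain. Sections 5 and 6 turn polynomial portions of this gain into amplifiers of bounded dimension.

## 2 Static responses and amplifiers

Following [2], define the memory, mass and retention by

$$m_t=\sum_{u=t}^{T-1}\prod_{v=t+1}^u\beta_v,\qquad h_t=m_t\eta_t,\qquad \rho_{s,t}=\prod_{v=s}^{t-1}\Big(1-\frac1{m_v}\Big).$$

Put $H=\sum_th_t$. We have $1\le m_t\le T$, $m_{t-1}\le1+m_t$, and $\rho_{s,T}=0$ for $s<T$. For $s\le t<T$, also $\rho_{s,t}=(m_t/m_s)\prod_{v=s+1}^t\beta_v$. If $g_s$ is the gradient at query $s$, then

$$x_t-x_{t+1}=\frac1{m_t}\sum_{s\le t}h_s\rho_{s,t}g_s,\qquad x_t=x_0-\sum_{s<t}h_s(1-\rho_{s,t})g_s.\tag{3}$$

Let $N(S)=\sum_t\min\{h_t/S,1\}$ and $S_0=T^{p+\varepsilon/2}$.

**Lemma 1 (Quadratic tests).** *Under (2), $H\le T^5$ and $N(S_0)\ge T^{\varepsilon/9}$.*

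*Proof.* On $\lambda x^2/2$ with $x_0=1$, the last iterate is a polynomial $P(\lambda)$ of degree at most $T$, with $P(0)=1$ and $P'(0)=-H$. By (2), $\lambda P(\lambda)^2\le2T^{-p-\varepsilon}$ on $[0,1]$. Markov's inequality states that $\max|\Pi'|\le2k^2\max|\Pi|$ on $[0,1]$ for polynomials $\Pi$ of degree at most $k$. Applied twice to $\lambda P(\lambda)$, it gives $H\le2(T+1)^4\le T^5$.

For complex $|\lambda|\le1/S_0$, (3) gives $|P(\lambda)|\le\prod_t(1+h_t/S_0)\le T^{6N(S_0)}$. Let $P_k(\mu)$ be the Taylor polynomial of $P(\mu/(2S_0))$ of degree $k=\lceil(6N(S_0)+1)\log_2T\rceil$. By Cauchy's estimates its error on $[0,1]$ is at most $1/T$. Hence $|\mu P_k(\mu)|\le3T^{-\varepsilon/4}$ there. Markov's inequality at zero gives $1\le6(k+1)^2T^{-\varepsilon/4}$, and the second claim follows. □

For a finite convex function $\Psi$, let $\mathsf M\Psi(x)=\min_y\{\Psi(y)+\|x-y\|^2/2\}$. This Moreau envelope is convex and $1$-smooth, and

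$$\nabla\mathsf M\Psi(x)=g\iff g\in\partial\Psi(x-g).\tag{4}$$

As in [4, 6], we use (4) to prescribe gradients.

A *frontier* $(u,A)$ consists of a smooth convex $f\ge0$ and an initial point within distance one of a zero of $f$, with three properties. The last coordinate $\xi$ vanishes at both points. The function is nonincreasing in $\xi$. The run satisfies $m_u(\xi_{u+1}-\xi_u)\ge A$.

An *amplifier of type $(\Gamma,\Gamma')$ on $(u,b]$* is a finite convex $\Psi$, nonincreasing in its last coordinate, with $\Psi(0)=0$ and $\Psi(y)\ge-\|y\|$. In addition, when updates $u+1,\dots,b$ are run on $\mathsf M\Psi$ from rest at zero, all gradients must have norm at most $\Gamma'$, and the last coordinate of $g_b$ must be at most $-\Gamma$. For example, $\Psi(y)=-y$ on $\mathbb R$ has type $(1,1)$. The next lemma extends the static chain of [2] to such links.

**Lemma 2 (Chaining).**

(a) *For every $u$ there is a $1$-smooth frontier $(u,h_u/(2+2H))$ in dimension two.*

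(b) *Given a frontier $(u,A)$ and an amplifier of type $(\Gamma,\Gamma')$ on $(u,b]$, adding one $1$-smooth term in $\xi$ and the amplifier's coordinates gives a frontier $(b,A')$, where*

$$A'=\frac{A\,h_b\,\Gamma}{2\bar H\sqrt{\Gamma'}},\qquad\bar H=m_u+\sum_{u<t<b}h_t.$$

(c) *Adding one $1$-smooth term in $\xi$ to a frontier $(u,A)$ gives error at least $A^2/(4+4H)$.*

*Proof.* For (a), take $\mathsf M[F(\zeta-\xi)_+]$ with $F=1/(2+2H)$, started at $(1,0)$. The margin $\zeta-\xi$ stays at least $1-2FH=2F$, so the gradient is always $(F,-F)$.

In a frontier, $\xi_t$ is nondecreasing. Suppose an added term has zero gradient through query $u$ and $\xi$-derivative at most $F$ afterwards. Then (3) gives, for $s>u$,

$$\xi_s-\xi_u\ge(1-\rho_{u,s})\Big(A-F\sum_{u<t<s}h_t\Big).\tag{5}$$

For (b), put $F=A/(2\bar H)$ and $\theta=F/\sqrt{\Gamma'}$. Replacing $\Psi$ by $\Psi_\theta=\theta^2\Psi(\cdot/\theta)$ multiplies its iterates and gradients by $\theta$; call the results $y_s,g_s$. Add the envelope of

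$$\big(F(\xi-\xi_u)+\Psi_\theta(y)\big)_+,$$

with $y$ initially zero. This term vanishes at the old minimizer extended by $y=0$, and at all queries through $u$. We claim inductively that its gradient at $u<s\le b$ is $(F,g_s)$. Since $1\le m_u(1-\rho_{u,s})$, (3) and (5) give

$$F(\xi_s-F-\xi_u)+\Psi_\theta(y_s-g_s)\ge(1-\rho_{u,s})\big[F(A-F\bar H)-\theta^2\Gamma'\bar H\big]=0.$$

So (4) proves the claim, and the new last coordinate has amplitude at least $h_b\theta\Gamma$.

For (c), add $\mathsf M[F(\xi-\xi_u)_+]$ with $F=A/(2+2H)$. By (5), its final value is at least $F(A-FH)-F^2/2\ge A^2/(4+4H)$. □

## 3 A stepsize bound for momentum blocks

Put $\iota=\varepsilon/2500$.

**Theorem 2.** *Under (2), every interval $[a,b]$ of updates with $\prod_{v=a+1}^b\beta_v\ge1/2$ satisfies*

$$\sum_{t=a}^b\min\{\eta_t,1\}\le T^\iota.$$

Suppose that some interval violates this bound. Set

$$n=\lceil12/\iota\rceil,\qquad k_0=\lceil400n/\iota\rceil,\qquad\vartheta=T^{-\iota/4}.$$

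Steps below $1/T$ contribute at most one to the sum. After trimming the interval, we may therefore choose $a<a_1<a_2<b$, all with stepsize at least $1/T$. We may also choose successive disjoint intervals $I_1,\dots,I_{k_0}\subset(a_2,b)$ with $\sum_{t\in I_k}\min\{\eta_t,1\}\ge T^\iota/(2k_0)$.

### 3.1 Forces at separated points

A *forced system* is a diagonal quadratic together with forces $\varphi_t$, $a<t<b$, which are added to its gradient at query $t$. One coordinate $w$ has curvature $T^{-6}$, starts at one, and is never forced. The other coordinates form a vector $Y$. They have curvatures in $[1/2,1]$ and start at zero.

Write the quadratic as $\|x\|_*^2/2$. Let $\Delta_t$ be the $\|\cdot\|_*$-distance from $x_t$ to $\{0\}\cup\{x_s:s\le b,\ s\ne t\}$. The system is *legal* if $\|\varphi_t\|\le c_0\Delta_t$ for all $t$, where $c_0$ is a small absolute constant. Adding a coordinate leaves the others unchanged and cannot decrease any $\Delta_t$. All systems below have $O(\varepsilon^{-2})$ coordinates.

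**Lemma 3.** *In such a legal system, $\|Y_t\|\le T^{12}$ for all $t\le b$.*

*Proof.* Fix a smooth cutoff $\psi$ that equals one near zero and vanishes on $[1/2,\infty)$. For every forced time, add to the quadratic

$$\langle\varphi_t,x-x_t\rangle\,\psi(\|x-x_t\|_*/\Delta_t).$$

These terms vanish outside disjoint open balls, which avoid the origin and the other queries through $b$. For small $c_0$, each has Hessian of norm at most one with respect to $\|\cdot\|_*$. The sum is therefore convex and $2$-smooth, has minimum zero at the origin, and generates the forced run through query $b$.

Suppose $\|Y_t\|>T^{12}$. Take the last $u<t$ with $\|Y_{u+1}\|>(1+1/T)\max_{s\le u}\|Y_s\|$. Then $B=\|Y_{u+1}\|\ge T^{12}/3$. Add a coordinate $\xi$, initially zero, and the envelope of

$$F\Big(\frac{\langle Y_{u+1},Y\rangle}B-\frac B{1+1/T}-\xi\Big)_+,\qquad F=\frac B{4T}.$$

This term is inactive through query $u$. Let $t'\le b$ be the first index after $u$ with $\eta_{t'}\ge T^{-6}$.

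Under momentum alone from query $u+1$, the margin in parentheses would stay at least $B/(T+1)$, and the norm of the iterate at most $3BT$. By induction up to $t'$, the actual iterates have norm at most $4BT$, the gradients have norm at most $9BT$, and the deviation from free motion is at most $9BT^{-3}$. The margin at $t'$ thus exceeds $2F$. We obtain a frontier $(t',FT^{-6})$, and Lemma 2(c) gives a $4$-smooth instance with error greater than one. This contradicts (2). □

### 3.2 Curvatures with few resonances

Put $\pi_t=\prod_{v=a+1}^t\beta_v\in[1/2,1]$. A *solution* for curvature $\lambda$ is a scalar sequence on $[a,b]$ that obeys the unforced iteration

$$\frac{y(t+1)-y(t)}{\pi_t}-\frac{y(t)-y(t-1)}{\pi_{t-1}}=-\lambda\frac{\eta_t}{\pi_t}y(t)\qquad(a<t<b).$$

Solutions form a plane. Their Wronskian $W(y,y')=[y(t)y'(t+1)-y(t+1)y'(t)]/\pi_t$ does not depend on $t$. Let $\chi_t$ be the solution with $\chi_t(t)=0$ and $\chi_t(t+1)=\pi_t$, so that $W(y,\chi_t)=y(t)$. A force $\varphi$ at time $t$ adds $-(\eta_t\varphi/\pi_t)\chi_t$ to its coordinate from time $t$ onward.

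For a list $\mathcal Y$ of solutions, let $\mathcal Y(t)$ be the vector of their values. Define its *area* by $\mathcal L(\mathcal Y)^2=\sum W(y,y')^2$, summed over unordered pairs. Since $y(t)y'(s)-y(s)y'(t)=W(y,y')\chi_t(s)$,

$$\|\mathcal Y(t)\wedge\mathcal Y(s)\|=\mathcal L(\mathcal Y)\,|\chi_t(s)|\qquad(t<s).\tag{6}$$

Call the pair $t<s$ *resonant* for $\lambda$ if $|\chi_t(s)|<\vartheta$. The following is an estimate of Wegner type, as used for random Jacobi matrices.

**Lemma 4.** *There are $\lambda_1,\dots,\lambda_{2n}\in[1/2,1]$ such that each pair in $[a,b]$ is resonant for fewer than $n$ of them, and $(a_1,a_2)$ is resonant for none.*

*Proof.* Adjacent times are never resonant. For $s>t+1$, let $\mathsf J$ be the Dirichlet Laplacian on $t+1,\dots,s-1$ with edge weights $1/\pi_v$, and let $\mathsf D=\operatorname{diag}(\eta_v/\pi_v)$. The recurrence gives

$$\frac{\pi_t\pi_{s-1}}{\chi_t(s)}=(\mathsf J-\lambda\mathsf D)^{-1}_{t+1,s-1}=\sum_l\frac{c_l}{1-\lambda\mu_l},$$

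where $\mu_l\ge0$ are the eigenvalues of $\mathsf J^{-1/2}\mathsf D\mathsf J^{-1/2}$. The first and last diagonal entries of $\mathsf J^{-1}$ are at most one. Cauchy–Schwarz therefore gives $\sum|c_l|\le1$.

Terms with $\mu_l\le1/2$ contribute at most two in absolute value. The others are simple fractions in $\lambda$ whose residues have total absolute value at most two. Boole's identity [9] states that, for positive $r_l$ and real $z_l$, the set where $|\sum r_l/(z_l-\lambda)|>y$ has measure $2\sum r_l/y$. Splitting the residues by sign shows that the resonant $\lambda\in[1/2,1]$ have measure at most $64\vartheta$.

Choose the $\lambda_i$ independently and uniformly. The failure probability is at most $T^24^n(128\vartheta)^n+256n\vartheta<1$. □

### 3.3 From area to separation

By Lemma 1, $w_t$ is nonincreasing and stays in $[1/2,1]$. It decreases by at least $T^{-7}/4$ at each update in $[a,b]$. Hence $\Delta_t\ge T^{-10}/4$ for $a<t<b$.

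For each $\lambda_i$ we may thus legally add two *seed* coordinates, with a single force $T^{-11}$ at $a_1$ and at $a_2$, respectively. Their two solutions have area at least $T^{-24}\vartheta\ge T^{-25}$.

Stage $k=1,\dots,k_0$ will add one coordinate of some curvature $\lambda_{i(k)}$, forced only in $I_k$. It is zero before $I_k$ and agrees with a solution $y_k$ from the last time of $I_k$ onward.

Suppose the stages before $k$ are complete. For $0\le j<k$, let $\mathcal Y_{ij}$ list the two seed solutions for $\lambda_i$ and all $y_l$ with $l<k$, $l\ne j$ and $i(l)=i$. For $t\in I_k$ put

$$r_{ij}(t)=\mathcal L(\mathcal Y_{ij})/\|\mathcal Y_{ij}(t)\|.$$

We claim that, apart from $\lesssim1$ exceptional times $t\in I_k$,

$$\Delta_t\ge\frac\vartheta{12}\min_{i,j}r_{ij}(t).\tag{7}$$

Suppose that $x_s$, or the origin, is closer to $x_t$ than this. If $s$ lies in one of $I_1,\dots,I_{k-1}$, let $j$ be the index of that interval. Otherwise let $j=0$. At the offending point, every coordinate listed in $\mathcal Y_{ij}$ either agrees with its solution or has not yet been forced. Split the list accordingly as $(\mathcal U,\mathcal V)$, so that these coordinates equal $(\mathcal U(s),0)$. For the origin, $\mathcal U$ is empty. There are $O(k_0)$ possible patterns for $j$ and the splits.

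If $\mathcal L(\mathcal U)\ge\mathcal L(\mathcal Y_{ij})/2$ and the pair $s,t$ is nonresonant for $\lambda_i$, then (6) gives

$$\|\mathcal U(t)-\mathcal U(s)\|\ge\frac{\|\mathcal U(t)\wedge\mathcal U(s)\|}{\|\mathcal U(t)\|}\ge\frac\vartheta2r_{ij}(t).$$

This contradicts the assumed closeness. So does $\|\mathcal V(t)\|\ge\vartheta r_{ij}(t)/8$. By Lemma 4, at least $n$ indices $i$ therefore satisfy

$$\mathcal L(\mathcal U)<\tfrac12\mathcal L(\mathcal Y_{ij}),\qquad\|\mathcal V(t)\|<\tfrac\vartheta8r_{ij}(t).\tag{8}$$

Classify each exceptional $t$ by its pattern, by $n$ such indices, and by the dyadic size of each corresponding $\|\mathcal Y_{ij}(t)\|$. Treat all sizes below $T^{-13}$ as one size. By Lemma 3 there are $\lesssim1$ classes.

If $t\ne t'$ share a class, choose one of its $n$ curvatures for which they are nonresonant, and write $\mathcal Y=\mathcal Y_{ij}$. By (6), $\|\mathcal Y(t)\|\|\mathcal Y(t')\|\ge T^{-26}$. This excludes the lowest size, so the two norms are within a factor of two. Then (6) and (8) give

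$$\begin{aligned}\tfrac\vartheta2\mathcal L(\mathcal Y)&\le\|\mathcal Y(t)\wedge\mathcal Y(t')\|-\|\mathcal U(t)\wedge\mathcal U(t')\|\\&\le\|\mathcal V(t)\|\|\mathcal Y(t')\|+\|\mathcal Y(t)\|\|\mathcal V(t')\|<\tfrac\vartheta2\mathcal L(\mathcal Y).\end{aligned}$$

Thus each class has at most one member, which proves (7).

### 3.4 From separation to more area

By (7) and pigeonholing, one pair $(i,j)=(i(k),j(k))$ satisfies $\Delta_t\ge\vartheta r_{ij}(t)/12$ on a subset of $I_k$ of total stepsize $\gtrsim T^\iota$. Add a coordinate of curvature $\lambda_i$ with forces $\pm c_0\Delta_t$ on this subset. The system remains legal.

Give the solution plane the Euclidean norm $|y|^2=\sum_{y'\in\mathcal Y_{ij}}W(y',y)^2$, so that $|\chi_t|=\|\mathcal Y_{ij}(t)\|$. Planar vectors can be signed so that their sum has at least half their total length. We can therefore arrange that

$$|y_k|\gtrsim\vartheta T^\iota\mathcal L(\mathcal Y_{ij}).$$

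Appending $y_k$ to $\mathcal Y_{ij}$ adds $|y_k|^2$ to the squared area, so it multiplies the area by at least $T^{\iota/2}$.

The same factor is gained on every sublist of $\mathcal Y_{ij}$ that contains the seeds. Indeed, in a basis of Wronskian one, the squared area is $\det\Sigma$ with $\Sigma=\sum yy^\top$. The squared factor is then $1+y_k^\top\Sigma^{-1}y_k$, which can only grow when $\Sigma$ decreases.

Color the stages in order with two colors, giving $k$ a different color from $j(k)$ when $j(k)\ge1$. At least $k_0/(4n)$ stages share both color and curvature. Appending their solutions in order to the seeds produces area at least $T^{-25+\iota k_0/(8n)}\ge T^{25}$. But Lemma 3 and (6), at times $b-1$ and $b$, bound this area by $2T^{24}$. This proves Theorem 2. □

We record two consequences:

$$\sum_t\min\{h_t,m_t\}\le4T^{1+\iota},\qquad\rho_{s,t}\ge T^{-1}\ \Longrightarrow\ \#\{v\in[s,t]:\eta_v\ge1\}\lesssim T^\iota.\tag{9}$$

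To see them, partition the updates from the left into maximal intervals covered by Theorem 2, with lengths $n_1,n_2,\dots$. If $s$ lies in block $j$ and $t$ in block $l\ge j$, then $\prod_{v=s+1}^t\beta_v\le2^{1+j-l}$. Thus $m_s\le\sum_{l\ge j}2^{1+j-l}n_l$, and the largest memories of the blocks sum to at most $4T$. This gives the first bound. If $\rho_{s,t}\ge T^{-1}$, the momentum product is at least $T^{-2}$, so $[s,t]$ meets $O(\log T)$ blocks. This gives the second.

## 4 Weighted capacity at one scale

Put $p'=p+\varepsilon/4$ and $\kappa=1+\varepsilon/2$. Consider weights $w_1,\dots,w_J\ge0$ separated by gaps $g_0,\dots,g_J>0$. A selection $\mathcal I$ of weights divides the remaining list into $|\mathcal I|+1$ parts, whose sums we denote by $s_0,s_1,\dots$. Define

$$\operatorname{cost}(\mathcal I)=\prod_rs_r\prod_{i\in\mathcal I}\frac\kappa{w_i},\qquad V=\min_{\mathcal I}\operatorname{cost}(\mathcal I).$$

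The extremal argument below comes from [5] and is also used in [1, 2, 6]. We include it for completeness.

**Lemma 5.** $V\le D:=\big(\sum_ig_i^{1/p'}\big)^{p'}$.

*Proof.* We first show that $(1+u^p)(1+(1-u)^p)\le2$ on $[0,1]$. On $(0,1/2]$, the derivative of this product has the sign of $(1-u)^{1-p}+1-2u-u^{1-p}$. That expression is concave, tends to $-\infty$ at zero, and vanishes at $1/2$. So the product is largest at $0$ or $1/2$, where it equals two.

Also $u^{p'}\le u^p-(\varepsilon/4)u^p(1-u)^p$, by concavity of $u^{\varepsilon/4}$. The two bounds give

$$x+y+\kappa xy\le1\qquad\text{for }x=u^{p'},\ y=(1-u)^{p'}.\tag{10}$$

Now induct on $J$, the case $J=0$ being trivial. Let subscripts $-$ and $+$ refer to the lists on the two sides of a weight $w_i$. Then $V\le\kappa V_-V_+/w_i\le\kappa D_-D_+/w_i$. If the claim fails for the given gaps, $V$ therefore attains a maximum greater than $D$ as the weights vary. At this maximum all weights are positive, since a zero weight could be removed by merging its gaps.

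Selecting a further weight $w$ between parts $x$ and $y$ multiplies the cost by $\kappa xy/[w(x+w+y)]$. This increases strictly in $x$ and $y$. Thus the log-cost is submodular, strictly so on disjoint nonempty sets. It follows that any two nonempty optimal selections intersect in a nonempty optimal selection.

Some nonempty selection is optimal, since otherwise raising a weight would raise $V$. Let $\mathcal I_0$ be the smallest one. The empty selection is optimal too, since otherwise lowering a weight in $\mathcal I_0$ would raise $V$. Finally, $\mathcal I_0$ is a singleton. Otherwise we could perturb two of its weights so that their sum rises and their product falls, again raising $V$.

Hence $V=x+w+y=\kappa xy/w$, where $x$ and $y$ are the sums on the two sides of the singleton $w$. Since $V\le\kappa V_-V_+/w$, $V_-\le x$ and $V_+\le y$, we have $x=V_-\le D_-$ and $y=V_+\le D_+$. By (10),

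$$1=\frac{x+y}V+\frac{\kappa xy}{V^2}<\frac{D_-+D_+}D+\frac{\kappa D_-D_+}{D^2}\le1,$$

a contradiction. □

Put $\sigma=1/(p+\varepsilon/2)<0.787$ and $\ell=\lceil\log^2T\rceil$. Define $K$ by $100K^{\sigma-1/p'}=e^{-3}$, so that $100\le K\le e^{O(1/\varepsilon)}$.

**Lemma 6 (A window with large gain).** *Under (2), there are a scale $S\in[T^{\varepsilon/9},T^5]$ and checkpoints $t_0<\dots<t_{J_*}$ with the following properties. Let $\mathcal W=[t_0,t_{J_*}]$, and let $U_j$ be the total mass strictly between $t_{j-1}$ and $t_j$.*

(i) *Checkpoints have mass at least $S/K$. The other steps of $\mathcal W$ have mass less than $S$.*

(ii) $J_*\lesssim1$, $\ \sum_{\mathcal W}h_t\lesssim S$, $\ \sum_jU_j\le100\ell S$, *and* $\sum_{\mathcal W}\min\{h_t,m_t\}\le S^{0.8}$.

(iii) $\displaystyle\prod_{j=1}^{J_*}\frac{\min\{h_{t_{j-1}},S\}}{\kappa(U_j+S/K)}\ge e^{2\ell}$.

*Proof.* Let $S_1$ maximize $N(s)s^\sigma$ on $(0,S_0]$, and let $S$ maximize $N(s)s^{\varepsilon/100}$ on $[S_1,\infty)$. A related choice of threshold appears in [7]. By Lemma 1, $N(S_1)S_1^\sigma\ge T^{1+\varepsilon/9}$. Since $N\le T$, we get $T^{\varepsilon/9}\le S_1\le S\le T^5$. The two maximizations also give

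$$N(S)\ge T^{\varepsilon/20},\qquad N(S)S^\sigma\ge T,\qquad\frac{N(s)}{N(S)}\le\begin{cases}(S/s)^\sigma,&s\le S,\\(S/s)^{\varepsilon/100},&s\ge S.\end{cases}$$

Comparing left derivatives at $s=S$ shows that at least $(1-\sigma)N(S)\ge N(S)/5$ steps have mass at least $S$. Call these steps *large*.

Cut at every $\ell$th large step. This gives at least $N(S)/(10\ell)$ closed windows, and each step lies in at most two of them. Consider the four sums

$$N(S),\qquad N(S/K),\qquad N\big(S(200\ell)^{100/\varepsilon}\big),\qquad\sum_t\min\{h_t,m_t\}.$$

By averaging, some window $\mathcal W$ carries at most the fraction $100\ell/N(S)$ of each. Using (9), its four contributions are at most

$$100\ell,\qquad100\ell K^\sigma,\qquad\tfrac12,\qquad400\ell T^\iota S^\sigma\le S^{0.8}.$$

Here $T^\iota\le S^{0.004}$. The third bound shows that every step of $\mathcal W$ has mass $\lesssim S$.

Apply Lemma 5 to each of the $\ell$ stretches between consecutive large steps. The weights are the masses in $[S/K,S)$. Each gap is $S/K$ plus the intervening smaller masses. Since every gap $g$ is at least $S/K$, summing over all stretches gives

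$$\sum g^{1/p'}\le(S/K)^{1/p'}\sum\frac{gK}S\le100\ell K^{\sigma-1/p'}S^{1/p'}=\ell e^{-3}S^{1/p'}.$$

By the arithmetic–geometric mean inequality, the $\ell$ optimal costs have product at most $(e^{-3}S)^\ell$. Take the large steps and the optimal selections as checkpoints. The product in (iii) is then at least $(e^3/\kappa)^\ell\ge e^{2\ell}$. The four window bounds give (ii), and (i) holds by construction. □

## 5 Reusing a fixed family of rays

Fix

$$\delta=\frac\varepsilon{10},\qquad q=1+\delta,\qquad r=\frac{\delta S}K,\qquad Q=q^{d_0},\qquad\Lambda=\frac2{r(1+Q)},$$

where $d_0=O(\varepsilon^{-2})$ is the least integer with $Q\ge(K/\delta)^3$. Since $4d_0\le Q$, there are $d_0$ unit vectors in $\mathbb R^{d_0}$ with pairwise inner products $-4/Q$. Index them periodically as $e_k$, $k\in\mathbb Z$.

Define *slopes* $\gamma_k=q^k$ and *tips* $B_k=r\gamma_ke_k$. Give a tip $B$ the *height* $\Lambda\|B\|^2/2$. On the segment from $B_k$ to $B_{k+d_0}$, linear interpolation of the heights has slope exactly $\gamma_k$. A vector $g$ *supports* $B_k$ if

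$$\langle g,B-B_k\rangle\le\tfrac\Lambda2\big(\|B\|^2-\|B_k\|^2\big)\quad\text{for every tip }B.$$

As in the usual lifting of a Voronoi diagram, this means that $B_k$ maximizes the *score* $2\langle g/\Lambda,B\rangle-\|B\|^2$. The supporting vectors form a convex set, which contains $\gamma_ke_k$ and $\gamma_ke_k/2$. Testing $B_{k-d_0}$ shows that each has $\langle g,e_k\rangle\ge\gamma_k/Q$.

Adding a positive multiple of $e_k$ preserves support as long as $\langle g,e_k\rangle$ stays at most $\gamma_k$. Indeed, only the higher tips on the same ray have $\langle e_k,B-B_k\rangle>0$.

**Lemma 7 (One jump).** *Let $Z$ be a positive multiple of some $e_i$, and let $h\ge S/K$. There is a tip $B_k$ on a different ray such that $g=(B_k-Z)/h$ supports $B_k$ and*

$$\|g\|\le(1-\delta)\gamma_k,\qquad\gamma_k\le\frac{\kappa\|Z\|}{\min\{h,S\}}.$$

*Proof.* Put $u=1/(\Lambda h)$, so that $g/\Lambda=u(B_k-Z)$.

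Suppose first that $u\ge3/4$. Take the least $k\not\equiv i\pmod{d_0}$ with $(1-2\delta)\gamma_k\min\{h,S\}\ge\|Z\|$. The two displayed bounds follow from $r/h\le\delta$ and $q^2/(1-2\delta)\le\kappa$. The component $\langle g/\Lambda,e_k\rangle$ lies between $\frac34\|B_k\|$ and $\frac{1+Q}2\|B_k\|$. So $B_k$ has the best score on its own ray, and this score is at least $(2u-1)\|B_k\|^2\ge\frac23u\|B_k\|^2$. On another ray, $\langle g/\Lambda,e_l\rangle\le4u\|Z\|/Q$. Since $\|Z\|^2\le\gamma_k^2hS$, every score there is at most

$$\Big(\frac{4u\|Z\|}Q\Big)^2\le\frac{16S}{Qr}\,u\|B_k\|^2\le\tfrac23u\|B_k\|^2.$$

Now suppose that $u<3/4$, which implies $h\ge10S$. Choose $B_k$ to maximize $-2u\langle Z,B\rangle-(1-u)\|B\|^2$ over the tips. The score differs from this expression by $u\|B_k\|^2-u\|B-B_k\|^2$, so $g$ supports $B_k$. The expression is negative on the ray of $Z$. On every other ray it peaks at radius $4u\|Z\|/[Q(1-u)]$. Thus $B_k$ lies on another ray, and its norm is within a factor $q^2$ of this radius. Consequently

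$$\|g\|\le\Lambda\|B_k\|\big(1+q^2Q/4\big)\le(1-\delta)\gamma_k,\qquad\gamma_k\le\frac{10\|Z\|}h\le\frac{\|Z\|}S.\qquad\square$$

We next build an ideal path that ignores momentum and a small part of the mass. Fix the constants

$$\nu=\frac\delta{16Q},\qquad D_0=\frac{12Q}\delta,\qquad C_0=D_0e^{Q/\nu}.$$

Call two steps $s<t$ *close* if $\rho_{s,t}\ge S^{-0.03}$. Every checkpoint is *regular*. A step $s$ in the gap $(t_{j-1},t_j)$ is *regular* if all of the following hold:

- $\eta_s\ge C_0$;
- the interval $(t_{j-1},s]$ has mass greater than $S^{0.99}$;
- no earlier step of $\mathcal W$ with mass at least $S^{0.99}$ is close to $s$.

The ideal path $z_s$ moves only at regular steps. We construct it backward, starting with any tip as $z_{t_{J_*}}$.

Suppose $z_{t_j}$ is a tip with slope $\gamma^{(j)}$ and direction $e$. Go backward through gap $j$, with current slope $\gamma=\gamma^{(j)}$ at first. At a regular step $s$, replace $\gamma$ by $Q\gamma$ if $\|z_{s+1}\|+h_s\gamma>rQ\gamma$. Then set $\gamma(s)=\gamma$ and $z_s=z_{s+1}+h_s\gamma(s)e$. Because $h_s<S$, the point $z_s$ lies on the segment of slope $\gamma(s)$ between consecutive tips. The last regular step of the gap has slope $\gamma^{(j)}$.

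Write $Z_j=z_{t_{j-1}+1}$. Lemma 7, applied to $Z_j$ and $h_{t_{j-1}}$, supplies the tip $z_{t_{j-1}}$ and a *checkpoint gradient* that carries it to $Z_j$.

Just after a change of slope, $\|z_s\|\le(r+S)\gamma(s)$. Each change therefore consumes mass at least $rQ/2$, and

$$\|Z_j\|\le\gamma^{(j)}(r+U_j)\,Q^{2U_j/(rQ)}.$$

By Lemma 6(ii), the last factors have product at most $\exp(200\ell K\log Q/(\delta Q))\le e^\ell$. Lemmas 6(iii) and 7 now give

$$\gamma^{(J_*)}\ge e^\ell\gamma^{(0)}.\tag{11}$$

In the other direction, every slope in gap $j$, including $\gamma^{(j)}$, is at most

$$\|Z_j\|/r\le(1+h_{t_{j-1}}/r)\gamma^{(j-1)}\lesssim\gamma^{(j-1)}.\tag{12}$$

## 6 Compressing a run into one amplifier

A *run* is a sequence of consecutive checkpoints whose first tip slope is the smallest, and whose last tip slope is the first to reach $S^{0.004}$ times that value. A step is *long* if its mass is at least $S^{0.97}$. Checkpoints are long. By Lemma 6(ii), every long step of $\mathcal W$ has memory at most $S^{0.8}$.

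**Lemma 8.** *Let $u\in\mathcal W$ be a long step strictly before a run. At most two applications of Lemma 2(b), using at most $d_0+3$ new coordinates, turn a frontier $(u,A)$ into a frontier $(u',S^{0.001}A)$. Here $u'\in\mathcal W$ is long and is no later than the end of the run.*

Relabel the run as $t_0,\dots,t_J$, and rescale the ideal path so that $\gamma^{(0)}=1$. By (12), all slopes of the run lie in $[1,\Gamma]$ for some $\Gamma\lesssim S^{0.004}$.

### 6.1 Close long steps

Suppose that two long steps $s<t$ in $[t_0,t_J]$ are close. Run the constant gradient $-1$ on a coordinate $\zeta$, from rest at time $u+1$. By (3),

$$\zeta_t-\zeta_{t-1}\ge h_s\rho_{s,t}/m_{t-1}\ge S^{0.14}/2.$$

With $\Gamma_1=S^{0.14}/4$, set $\Psi(\zeta,\xi)=-\zeta+\Gamma_1(\zeta-\xi-\zeta_{t-1}-1)_+$. By (4), the gradient of its envelope is $(-1,0)$ before query $t$ and $(\Gamma_1-1,-\Gamma_1)$ at $t$. This is an amplifier of type $(\Gamma_1,2\Gamma_1)$ on $(u,t]$. Its gain in Lemma 2(b) is $\gtrsim S^{0.97+0.07-1}=S^{0.04}$, which suffices.

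From now on, assume that no two long steps of $[t_0,t_J]$ are close. By (9) and Lemma 6(ii), in any subinterval of $\mathcal W$ with close endpoints,

$$\text{the steps that are not long have total mass at most }S^{0.98}.\tag{13}$$

The irregular steps of the run have total mass $\lesssim S^{0.99}$. Indeed, the first two conditions for regularity exclude mass at most $C_0S^{0.8}+JS^{0.99}$. For the third, the run has $\lesssim S^{0.01}$ steps of mass at least $S^{0.99}$, and each excludes at most $S^{0.98}$ by (13). Anything excluded by a step before the run is also excluded by $t_0$.

Separating the steps close to $s$ from the others also gives

$$\sum_{t_0<v<s}h_v\rho_{v,s}\le\begin{cases}2S^{0.98},&s\text{ a checkpoint},\\2S^{0.99},&s\text{ regular}.\end{cases}\tag{14}$$

### 6.2 Local objectives

Add an output direction $e_\xi$ orthogonal to $\mathbb R^{d_0}$. For $1\le j\le J$, abbreviate the tip at $t_j$, its direction and its slope by $B,e,\gamma$. Let $g^\circ$ be its checkpoint gradient, except that for $j=J$ we take $g^\circ=\gamma(e-e_\xi)/2$. In every case $g^\circ$ supports $B$, is not parallel to $e$, and has norm at most $(1-\delta)\gamma$.

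We turn the gradient from $\gamma e$ to $g^\circ$ along a circular arc, a device of Ye and Liu [6]. In the plane of these two vectors, use orthogonal coordinates $(g^\parallel,g^\perp)$ in units of $\gamma$. Thus $\gamma e=(1,0)$, and we orient the plane so that $g^{\circ\perp}>0$. Both points lie on a circle with center $(0,-c)$, where

$$c=\frac{1-\|g^\circ\|^2/\gamma^2}{2g^{\circ\perp}}\ge\frac\delta2.$$

Let $G$ be the convex hull of the shorter arc between them. Every $g\in G$ satisfies $1/Q\le g^\parallel\le1$, $g^\perp\ge0$ and $\|g\|\le\gamma$. It is a point of the chord plus a nonnegative multiple of $e$, so it supports $B$.

A *switch* is a pair of consecutive regular steps $v<v'$ in gap $j$ with $\gamma(v)>\gamma(v')$. Define

$$\Phi_j(y)=\tfrac\Lambda2\|B\|^2+\max_{g\in G}\langle g,y-b\rangle+\sum_{\text{switches}}\big(\gamma(v)-\gamma(v')\big)\big(\langle e,y\rangle-a_v\big)_+.\tag{15}$$

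Its Lipschitz constant is at most the largest slope in the gap. The parameters $b$ and $a_v$ will be adjusted below. Their *ideal values* are $b=B$ and $a_v=r\gamma(v)$, the radius of the tip between $z_v$ and $z_{v'}$. Write $\bar\Phi_j$ for the function with ideal values.

At every tip, $\bar\Phi_j$ is at most the height. It interpolates the heights linearly on the tip-to-tip segments that cover $[B,Z_j]$. By convexity, for all $i$ and $j$,

$$\bar\Phi_i\le\bar\Phi_j\quad\text{on the segment }[z_{t_j},Z_j].\tag{16}$$

This inequality lets different gaps share coordinates.

### 6.3 Trial gradients and a clock

If $U_j>S^{0.99}$, call a step of gap $j$ *fresh* when it is not close to $t_{j-1}$. If $U_j\le S^{0.99}$, the gap has no fresh steps. Regular steps inside gaps are fresh. For fresh $s$ in gap $j$, put

$$v_s=\frac1{m_s}\sum_{\substack{i\le s\\ i\text{ fresh in gap }j}}h_i\rho_{i,s},\qquad D_s=\sum_{i=s}^{t_j-1}v_i\ge\eta_s.$$

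With $\phi(D)=\min\{Q,\nu\log_+(C_0/D)\}$ and $\phi(0)=Q$, define

$$G_s=\{g\in G:g^\perp\le\phi(D_s)g^\parallel\}.$$

These convex sets increase with $s$. They equal $G$ when $D_s\le D_0$, and $\{\gamma e\}$ when $D_s\ge C_0$.

A *trial sequence* assigns to each $s\in(t_0,t_J]$ a clock gradient in $[1,2]$ and a vector $g_s\in\mathbb R^{d_0+1}$ of norm at most $\Gamma$, subject to

$$\begin{aligned}g_s&=g^\circ&&\text{at checkpoints},\\ g_s&=\gamma(s)e&&\text{at the other regular steps},\\ g_s&\in G_s+[0,\Gamma]e&&\text{at fresh steps}.\end{aligned}\tag{17}$$

Trial sequences form a nonempty compact convex set. Through (3), each generates positions $(x_s,w_s)$, starting from rest at $(Z_1,0)$ at time $t_0+1$. The scalar $w$ is the clock.

Put $E=\Gamma S^{0.99}$. In (3), the irregular steps contribute $\lesssim E$ to any position. Together with (14), this gives $\|x_s-z_s\|\lesssim E$ at regular steps. At a fresh step of gap $j$, all steps through $t_{j-1}$ have retention below $S^{-0.03}$, while each earlier regular step of the gap has completed a fraction of its ideal move. Hence $x_s$ is within $\lesssim E$ of $[z_{t_j},Z_j]$.

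Given a trial sequence, put $y_v=\langle e,x_v\rangle-\gamma(v)$ at regular steps inside gaps. Choose the parameters of (15) as

$$b=x_{t_j}-g^\circ,\qquad a_v=\operatorname{median}\{r\gamma(v),\,y_v,\,y_{v'}\}.$$

These differ from their ideal values by $\lesssim E$; for $a_v$, use $\|z_v\|\ge r\gamma(v)\ge\|z_{v'}\|$. Therefore

$$\sup|\Phi_j-\bar\Phi_j|\lesssim\Gamma E\lesssim S^{0.998}.\tag{18}$$

Let $\omega_j=w_{t_j}-h_{t_j}/4$. Define affine functions by $\Theta_1(w)=2w$ and $\Theta_{j+1}(w)=\Theta_j(w)-(w-\omega_j)/J$. Their slopes lie in $[1,2]$. Set

$$\Psi(y,w)=\max_{1\le j\le J}\{\Phi_j(y)+\Theta_j(w)\}.$$

The clock is nonincreasing. Thus $w_s\ge\omega_i+h_{t_i}/4$ for $s\le t_i$, and $w_s\le\omega_i-h_{t_i}/4$ for $s>t_i$ not close to $t_i$. If $s$ is fresh in gap $j$, or $s=t_j$, it follows that

$$\Theta_j(w_s)-\Theta_i(w_s)\ge\frac S{4KJ}\gtrsim S\qquad(i\ne j).$$

This dominates the error in (18). By (16), $\Psi=\Phi_j+\Theta_j$ within distance $\Gamma+3$ of $(x_s,w_s)$. The same holds at the initial point with $j=1$. By (4), the $y$-gradient of $\mathsf M\Psi$ at these queries is $\nabla\mathsf M\Phi_j(x_s)$.

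### 6.4 A fixed point

We show that the gradients $\nabla\mathsf M\Psi(x_s,w_s)$ again form a trial sequence. The norm and clock bounds hold for every subgradient of $\Psi$. At $t_j$ we have $x_{t_j}-g^\circ=b$ and $g^\circ\in\partial\Phi_j(b)$, since every $a_v$ exceeds $\langle e,b\rangle$. So the first line of (17) holds. It remains to treat a gap with fresh steps.

*Earlier motion is negligible.* Let $s_0$ be the first fresh step of the gap. For $s\ge s_0$, put $o_s=m_s^{-1}\sum_{t_0<i<s_0}h_i\rho_{i,s}$. By (13), $m_so_s\le2S^{0.98}\rho_{s_0,s}$. From the first regular step of the gap onward, $m_sv_s\ge(S^{0.99}-S^{0.98})\rho_{s_0,s}$. Hence, from that step onward,

$$o_s\le3S^{-0.01}v_s.\tag{19}$$

Moreover, $\sum_{s\ge s_0}o_s\le2S^{0.98}$, whereas $D_{s_0}\ge S^{0.99}-3S^{0.98}$ by (13) and (14). Multiplicativity of retention gives $o_{s'}v_s\le o_sv_{s'}$ for $s\le s'$. The ratio of the tail sums is therefore largest at $s_0$, and for every fresh $s$,

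$$\sum_{i=s}^{t_j-1}o_i\le3S^{-0.01}D_s.$$

Since $\Gamma S^{-0.01}=o(1)$ and the sets $G_i$ increase, (3) yields

$$x_s-x_{t_j}=\sum_{i=s}^{t_j-1}v_i\hat g_i+o(1)D_s,\qquad\hat g_i\in G_i+[0,\Gamma]e.\tag{20}$$

Here $o(1)$ denotes a vector that tends to zero with $T$, uniformly over steps and trial sequences.

*Fresh steps.* By (4), $\nabla\mathsf M\Phi_j(x_s)=g+\alpha e$. The number $\alpha\in[0,\Gamma]$ comes from the switch terms, and $g$ is the projection of $x_s-\alpha e-b$ onto $G$. We must show that $g\in G_s$, and may assume $D_s\ge D_0$.

Let $X$ be the planar component of $x_s-\alpha e-b$, measured from the center $(0,-c)$ in units of $\gamma$. We claim that

$$X^\parallel>1,\qquad X^\perp\le(\phi(D_s)+c)X^\parallel.\tag{21}$$

If $\alpha>0$, then $\langle e,x_s-\alpha e\rangle$ exceeds some $a_v$. So $\gamma X^\parallel\gtrsim S$, while $\gamma|X^\perp-c|\lesssim E$. This gives (21).

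If $\alpha=0$, then (20) gives $X^\parallel\ge D_s/(2Q)>1$. Also

$$\sum_{i=s}^{t_j-1}v_i\big(\phi(D_i)-\phi(D_s)\big)\le\nu\int_0^{D_s}\log(D_s/D)\,dD=\nu D_s.$$

Using (20) again, together with $c\ge\delta/2$ and the choices of $\nu$ and $D_0$,

$$X^\perp-\phi(D_s)X^\parallel\le1+c+2\nu D_s\le\frac{cD_s}{2Q}\le cX^\parallel.$$

This proves (21).

Since $X^\parallel>1$, the projection $g$ lies on the arc; any other point of $G$ could be improved by moving in direction $e$. If $g^\perp>0$, optimality along the arc toward $(1,0)$ gives $(g^\perp+c)X^\parallel\le g^\parallel X^\perp$. With (21) and $g^\parallel\le1$, this yields $g^\perp\le\phi(D_s)g^\parallel$. Thus $g\in G_s$.

*Regular steps.* Here $D_s\ge C_0$, so $g=\gamma e$. Every fresh trial gradient has $e$-component at least $1/Q$. By (19), from the first regular step onward, $\langle e,x_i-x_{i+1}\rangle$ is therefore at least half of its fresh contribution. It is thus nonnegative, and at a regular step $i$ it is at least $\eta_i\gamma(i)/2\ge\gamma(i)$.

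Consequently $y_v$ is nonincreasing along the regular steps, and $a_v\in[y_{v'},y_v]$ at each switch. So $\gamma(s)-\gamma$ is a subgradient of the sum of the switch terms at $y_s$. The number $\alpha$ is characterized as a subgradient of this sum at $\langle e,x_s\rangle-\gamma-\alpha$. By monotonicity that relation has only one solution, so $\alpha=\gamma(s)-\gamma$. This completes the verification of (17).

The parameters $b,a_v,\omega_j$ depend continuously on the trial sequence, and hence so do the new gradients. Brouwer's theorem gives a fixed point. For this sequence, $(x_s,w_s)$ is the actual heavy-ball trajectory on the single function $\mathsf M\Psi$.

The function $\Psi$ is nonincreasing in $\xi$, and the last gradient has $\xi$-component at most $-S^{0.004}/2$. Near the initial point $\Psi=\Phi_1+\Theta_1$, so by (12) it has a subgradient of norm $\lesssim1$ there. Translate that point to zero, subtract the value, and rescale as in Lemma 2 so that this subgradient has norm one. We obtain an amplifier on $(t_0,t_J]$ in dimension $d_0+2$, whose type $(\Gamma_1,\Gamma_2)$ satisfies $\Gamma_1\gtrsim S^{0.004}\gtrsim\Gamma_2$.

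Apply Lemma 2(b) first with the type $(1,1)$ amplifier on $(u,t_0]$, and then with this one. The two gains are $\gtrsim1$ and $\gtrsim S^{0.002}$. This proves Lemma 8. □

## 7 Global embedding and proof of the theorem

Scan the checkpoints of $\mathcal W$ from the left. When the tip slope first reaches $S^{0.004}$ times its running minimum, record the run from that minimum, and restart the scan at the current checkpoint. By (12), the slope grows by a factor $\lesssim S^{0.004}$ between restarts, and also after the last restart. By (11), its total growth is at least $e^{\log^2T}$. Since $S\le T^5$, the number of runs tends to infinity with $T$.

Let $n_1=\lceil10^5/\varepsilon\rceil$ and take the first $n_1$ even-numbered runs. They are disjoint and lie strictly after the first checkpoint of $\mathcal W$. Start at that checkpoint with Lemma 2(a), which gives amplitude at least $T^{-5}$. Then apply Lemma 8 to each chosen run. The final amplitude is at least

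$$T^{-5}S^{0.001n_1}\ge T^6.$$

Lemma 2(c) now gives error greater than one.

The objective is a sum of $1$-smooth terms in which only consecutive terms share a coordinate, so it is $2$-smooth. Its dimension is at most $2+n_1(d_0+3)=O(\varepsilon^{-3})$. Choose $C_*$ to cover this count and the $O(\varepsilon^{-2})$ coordinates of Section 3. We have contradicted (2).

Thus (2) fails for every schedule once $T\ge T_0(\varepsilon)$. For smaller $T$, Markov's inequality applied to $\lambda P(\lambda)$, as in Lemma 1, gives a scalar quadratic with error at least $1/[8(T+1)^4]$. We absorb this into $c_\varepsilon$.

Finally, given $L$ and $R$, take the $4$-smooth instance $F$ obtained for the steps $L\eta_t/4$, and set $f(x)=(LR^2/4)F(x/R)$. This function is $L$-smooth. Its iterates under the original schedule are $R$ times those of $F$, and its error is multiplied by $LR^2/4$. This proves Theorem 1. □
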